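# Removing the Noise Floor of FedPHM: Projected Local SGD on a Kronecker Factorization Converges in the Full Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPHM trains shared Kronecker bases together with private interaction matrices, which it projects onto a spectral-norm ball. Its known stationarity bound is $O(T^{-1/2})+10\nu$, where $\nu$ is the private-gradient variance. We remove the term $10\nu$ without changing the algorithm, the batch size or the order of the step size. For losses that are locally smooth and coercive in the effective weight, even the squared *unprojected* gradient decays as $O(T^{-1/2})$. The bound holds with any prescribed probability under local second moments, and in expectation when stochastic gradients grow at most linearly. We assume no bound on the iterates or on heterogeneity. Without coercivity, the smallest gradient along the run still tends to zero. These results depend on the factorization. For general smooth objectives the floor is real, and we show that its optimal coefficient is $1/3$.

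## 1 Introduction

Personalized federated methods save communication by keeping part of the model on each client. FedPHM (Anonymous, 2027) does this inside a layer. It uses the weight $\sum_i A_{k,i}\otimes S_i$ of parameterized hypercomplex multiplication (PHM; Zhang et al., 2021), averages the bases $S_i$, and projects the private matrices $A_{k,i}$ after every local step.

Theorem 1 of that paper bounds a joint stationarity residual by $O(T^{-1/2})+10\nu$, so it does not certify convergence at a fixed batch size. Such floors are familiar in projected stochastic optimization. The usual remedies modify the algorithm or weaken the stationarity measure. We ask whether FedPHM needs either.

It needs neither. Rescaling one factor and inversely rescaling the other leaves the loss unchanged, and this forces the Lagrange multipliers of the spectral constraint to vanish. Turning this fact into a rate requires a bound on the shared bases. The same symmetry makes that difficult, because sublevel sets are unbounded and every projection disturbs the balance between the factors. We obtain the bound from a log-determinant potential that projections cannot increase to first order.

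The contributions are:

1. **Convergence without a floor.** Unmodified FedPHM attains $O(T^{-1/2})$ in a residual that dominates the original one (Theorem 1). The hypotheses concern the loss as a function of the effective weight. This matters because the earlier smoothness hypothesis, read globally, admits only constant PHM objectives (Proposition 1).
2. **An optimal constant under the original hypotheses.** The floor drops from $10\nu$ to $\nu/3$ for general objectives. For PHM objectives we replace it by explicit terms that vanish when the bases stay bounded (Theorem 2).
3. **Sharpness.** The exponent $1/2$ and the coefficient $1/3$ cannot be improved, and without coercivity the full gradient has no polynomial rate (Section 5).

## 2 Related Work

Without projection, FedPHM is FedSim, analyzed by Pillutla et al. (2022). Chen et al. (2023) sharpen the rates for partial personalization using outer step sizes and control variates. Both treat unconstrained, globally smooth objectives.

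For projected SGD, Ghadimi et al. (2016) obtain a variance floor and remove it with large batches. Gao et al. (2024) prove that plain proximal SGD has a floor in the composite gradient norm, and remove it with momentum. In personalized minimax learning, Yashwanth et al. (2026) remove a floor by variance reduction. Davis and Drusvyatskiy (2019) keep the algorithm and instead measure the gradient of a Moreau envelope at a fixed scale. Our Lemma 4 adapts their argument. Their measure does not in general control the residual studied here, which can stay bounded away from zero even for linear objectives (Proposition 3).

For factorized losses, Mu and Klabjan (2026) analyze LoRA gradient descent without smoothness in the factors, and Wang et al. (2026) study stochastic methods for that problem. The harmonic-sum argument in our Theorem 1(c) is similar to that of Mu and Klabjan. Conservation of the imbalance between factors under gradient flow is known (Arora et al., 2018; Du et al., 2018), and Du et al. use approximate conservation to bound unconstrained iterates. Projection breaks this conservation at first order. Lemma 3, which bounds the iterates nevertheless, is our main new ingredient.

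## 3 Setting and Stationarity Guarantees

### 3.1 Factorized Objective

Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm. Stack the vectorized interactions as the rows of $A\in\mathbb R^{n\times n^2}$, and the vectorized bases as the rows of $S\in\mathbb R^{n\times r}$. Then $W=A^\top S$ is a rearrangement of the entries of $\sum_iA_i\otimes S_i$ (Van Loan and Pitsianis, 1993).

Let $u=(\omega,S)$, where $\omega$ holds any other shared parameters and may be absent. For $x=(u,A_1,\dots,A_K)$, with subscripts now indexing clients, a *PHM objective* is

$$\Phi(x)=\frac1K\sum_{k=1}^K F_k(u,A_k),\qquad F_k(u,A)=f_k(\omega,A^\top S).\tag{1}$$

The feasible set $\mathcal C$ requires each of the $n$ interactions to have spectral norm at most $\tau$. With $b=n\tau$,

$$\{\|A\|\le\tau\}\subseteq\mathcal C\subseteq\{\|A\|\le b\}.$$

If $N$ is in the normal cone of $\mathcal C$ at $A$, testing against $\tau N/\|N\|$ gives

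$$\langle N,A\rangle\ge\tau\|N\|.\tag{2}$$

An oracle uses a fresh independent sample to return an unbiased estimate $(g^\omega,\Gamma)$ of $\nabla f_k$. Backpropagation gives $g=(g^\omega,g^S,g^A)$ with

$$g^S=A\Gamma,\qquad g^A=S\Gamma^\top,\qquad\text{so that}\qquad g^SS^\top=A(g^A)^\top.\tag{3}$$

Exact gradients satisfy the same identity. We write $g^u=(g^\omega,g^S)$.

### 3.2 Single-Round Update and Residuals

Start from a feasible $x^0$ and put $\Phi^0=\Phi(x^0)$. Round $t$ draws a uniform set $\mathcal K_t$ of $M$ clients. From $z_{k,0}=(u^t,A_k^t)$, the local path $z_{k,e}=(u_{k,e},A_{k,e})$ follows

$$u_{k,e+1}=u_{k,e}-\eta g^u_{k,e},\qquad A_{k,e+1}=\Pi_{\mathcal C}(A_{k,e}-\eta g^A_{k,e}),\qquad 0\le e<E.$$

The server sets $u^{t+1}=M^{-1}\sum_{k\in\mathcal K_t}u_{k,E}$. Selected clients keep $A_{k,E}$, and the others keep $A_k^t$. As in the earlier analysis, averaging is uniform, and paths are defined for all clients independently of $\mathcal K_t$.

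Put $q=M/K$ and $h=\eta E$. Let $\mathbb E_t$ condition on the past before round $t$. With

$$v_{k,e}=\nabla_AF_k(z_{k,e}),\qquad \mathcal G_{k,e}=\eta^{-1}\big[A_{k,e}-\Pi_{\mathcal C}(A_{k,e}-\eta v_{k,e})\big],$$

the original residual and the full-gradient residual are

$$\mathcal R_t=\|\nabla_u\Phi(x^t)\|^2+\frac1{KE}\sum_{k,e}\|\mathcal G_{k,e}\|^2,\qquad
\mathcal F_t=\|\nabla_u\Phi(x^t)\|^2+\frac1{KE}\sum_{k,e}\|v_{k,e}\|^2.$$

Projection is nonexpansive, so $\mathcal R_t\le\mathcal F_t$.

### 3.3 The Earlier Bound

We call the hypotheses of Anonymous (2027) **(S)**. They make sense for arbitrary $F_k$:

- $\Phi\ge\Phi_\star$.
- Each $F_k$ lies below its linearization plus $\frac{L_S}2\|u'-u\|^2+\frac{L_A}2\|A'-A\|^2$.
- $\nabla F_k$ is $L_{\rm path}$-Lipschitz along local paths.
- Stochastic gradients are unbiased, with shared variance at most $\sigma^2$, private variance at most $\nu$, and total second moment at most $G^2$.

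Define $\Delta=\Phi^0-\Phi_\star$, $c_E=(E-1)(2E-1)/6$, $d^2=L_{\rm path}^2c_E\eta^2G^2$, and

$$V_t=\frac{\sigma^2}{ME}+\frac{K-M}{M(K-1)}\cdot\frac1K\sum_k\|\nabla_uF_k(z_{k,0})-\nabla_u\Phi(x^t)\|^2,\qquad \bar V=\frac1T\sum_{t<T}\mathbb EV_t.$$

The sampling term is zero if $M=K$. The earlier theorem states, for $h\le\min\{1/L_S,1/(2L_A)\}$,

$$\frac1T\sum_{t<T}\mathbb E\mathcal R_t\le\frac{8\Delta}{qhT}+\frac{8L_Sh\bar V'}q+\frac{12d^2}q+10\nu.\tag{4}$$

Its variance term satisfies $\bar V'\ge\bar V$, and contains $\sigma^2/M$ in place of $\sigma^2/(ME)$.

For PHM objectives, (S) can only be read locally.

**Proposition 1.** *Let $\omega$ be absent. A PHM objective satisfying the first two conditions of (S) on the whole feasible set is constant.*

*Proof.* Fix a feasible $x$ and let $\phi_k(s)=f_k(sA_k^\top S)$. For large $c$, apply the quadratic upper bound between $(cS,sA_k/c)$ and $(cS,s'A_k/c)$. It gives

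$$\phi_k(s')\le\phi_k(s)+\phi_k'(s)(s'-s)+\frac{L_Ab^2}{2c^2}(s'-s)^2.$$

Letting $c\to\infty$ shows that $\phi_k$ is concave. The average of the $\phi_k$ is concave and bounded below on $\mathbb R$, hence constant. Thus $\Phi(x)=K^{-1}\sum_kf_k(0)$. ∎

### 3.4 Main Results

We replace (S) by a condition on the losses.

**(P)** Each $f_k$ is nonnegative and has a locally Lipschitz gradient. The second moment of its oracle is bounded on bounded sets.

We call $f_k$ *coercive* if its sublevel sets in $(\omega,W)$ are bounded.

**Theorem 1 (No noise floor).** *Run FedPHM on a PHM objective satisfying (P).*

*(a) Suppose every $f_k$ is coercive and, for some $a$, $\|(g^\omega,\Gamma)\|\le a(1+\|(\omega,W)\|)$ almost surely. There are $c,C>0$, independent of $\eta,E,T$, such that $\eta E\le c/\sqrt T$ implies*

$$\frac1T\sum_{t<T}\mathbb E\mathcal R_t\le\frac1T\sum_{t<T}\mathbb E\mathcal F_t\le\frac{C}{\eta ET}.$$

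*In particular, $\eta E=c/\sqrt T$ gives $O(T^{-1/2})$.*

*(b) Suppose only that every $f_k$ is coercive. For each $\delta\in(0,1)$ there are $c,C>0$, independent of $\eta,E,T$, such that $\eta E\le c/\sqrt T$ implies $T^{-1}\sum_{t<T}\mathcal F_t\le C/(\eta ET)$ with probability at least $1-\delta$.*

*(c) Under (P) alone, $\min_{t<T}\mathcal F_t\to0$ in probability whenever $\eta E\to0$ and $\eta ET\to\infty$.*

Part (a) covers the quadratic losses $\frac12\|W-W_k^\star\|^2$ of the FedPHM paper with bounded noise. It also covers minibatches from any finite family of nonnegative losses with Lipschitz gradients, convex or not, plus a ridge penalty on $(\omega,W)$.

Our second result keeps the original hypotheses and has explicit constants.

**Theorem 2 (Explicit bounds under (S)).** *Assume (S) at the states the run can visit. Let $0<\varepsilon\le1/8$ satisfy $h\max\{L_S,L_A\}\le\varepsilon$, and put*

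$$\mathcal B=\frac{2\Delta}{qhT}+\frac{3L_Sh\bar V}{q}+\Big(\frac3q+\frac1\varepsilon\Big)d^2.$$

*(a) For arbitrary $F_k$,*

$$\frac1T\sum_{t<T}\mathbb E\mathcal R_t\le\mathcal B+\frac{1+16\varepsilon}{3}\,\nu.$$

*(b) For a PHM objective with the oracle (3),*

$$\frac1T\sum_{t<T}\mathbb E\mathcal F_t\le\mathcal B+4\varepsilon\nu+\frac G\tau\left(\frac{\mathbb E\|S^T\|^2+b^2/q}{hT}+3hG^2\right),$$

*where $S^T$ is the final shared basis.*

With $\varepsilon=1/8$, part (a) replaces the coefficients $(8,8,12,10)$ in (4) by $(2,3,11,1)$, for a step-size limit at most eight times smaller. With $\varepsilon$ and $h$ of order $T^{-1/2}$, it gives $\nu/3+O(T^{-1/2})$. Part (b) then gives $O(T^{-1/2})$ whenever $\mathbb E\|S^T\|^2$ and the constants in (S) stay bounded, with no coercivity.

Both theorems are proved in Appendix A.

## 4 Why the Factorization Removes the Floor

### 4.1 Vanishing Multipliers

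We use the norm

$$\|x\|_q^2=\|u\|^2+\frac1M\sum_{k=1}^K\|A_k\|^2.$$

**Lemma 1.** *Let $x$ be feasible and let $N_k$ be normal to $\mathcal C$ at $A_k$. Define $p=(p_0,p_1,\dots,p_K)$ by $p_0=\nabla_u\Phi(x)$ and $p_k=q(\nabla_AF_k(u,A_k)+N_k)$. Then*

$$\frac\tau K\sum_k\|N_k\|\le\|p\|_q\|x\|_q.$$

*Proof.* The trace of (3) gives $\langle\nabla_AF_k,A_k\rangle=\langle\nabla_SF_k,S\rangle$. Therefore

$$\frac1K\sum_k\langle N_k,A_k\rangle=\frac1M\sum_k\langle p_k,A_k\rangle-\langle\nabla_S\Phi,S\rangle.$$

Apply (2) on the left and Cauchy–Schwarz on the right. ∎

Taking $p=0$ shows that every constrained stationary point has zero full gradient. The quantitative statement is useful only if $\|S\|$ is controlled.

### 4.2 Imbalance under Projection and Averaging

In round $t$, define

$$\ell_k=\eta\sum_e\|g_{k,e}\|,\qquad \bar Q_t=\frac1M\sum_{k\in\mathcal K_t}\ell_k^2,\qquad Q_t=\max_{k\le K}\ell_k^2.$$

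Then $\|z_{k,e}-z_{k,0}\|\le\ell_k$ and $\bar Q_t\le Q_t$. The part removed by projection,

$$N_{k,e}=A_{k,e}-\eta g^A_{k,e}-A_{k,e+1},$$

is normal to $\mathcal C$ at $A_{k,e+1}$ and satisfies $\|N_{k,e}\|\le\eta\|g^A_{k,e}\|$. The imbalance is

$$D^t=S^t(S^t)^\top-\frac1M\sum_{k=1}^KA_k^t(A_k^t)^\top.$$

**Lemma 2.** *On every sample path,*

$$D^{t+1}-D^t=\frac1M\sum_{k\in\mathcal K_t}\sum_e\big(N_{k,e}A_{k,e+1}^\top+A_{k,e+1}N_{k,e}^\top\big)+Z_t,\qquad\|Z_t\|_*\le3\bar Q_t.$$

*Proof.* Consider a local step from $(S,A)$ to $(S',A')$. By (3), the terms linear in $\eta$ cancel, and $SS^\top-AA^\top$ changes by

$$NA'^\top+A'N^\top+NN^\top+\eta^2\big(g^S(g^S)^\top-g^A(g^A)^\top\big).$$

The terms after the first two have total nuclear norm at most $2\eta^2\|g\|^2$. Summed over steps and averaged over $\mathcal K_t$, they contribute at most $2\bar Q_t$.

Server averaging then subtracts the empirical covariance

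$$\frac1M\sum_{k\in\mathcal K_t}(S_{k,E}-S^{t+1})(S_{k,E}-S^{t+1})^\top.$$

This matrix is positive semidefinite, with trace at most $M^{-1}\sum_{k\in\mathcal K_t}\|S_{k,E}-S^t\|^2\le\bar Q_t$. ∎

The weight $1/M$ in $D^t$ makes the cancellation hold for every sampled set of clients.

### 4.3 Bounded Weights Imply Bounded Bases

Each projection increases $\operatorname{tr}D$ at first order, so the trace cannot bound $S$. However, if $A^\top S$ is bounded, then $A$ is small in the directions where $S$ is large. Most of the increase therefore lands on the small eigenvalues of $D$. We use a potential that decreases in those eigenvalues and increases in the large ones.

**Lemma 3 (Confinement).** *Let $\rho\ge0$, $\beta=b^2/q$ and $\Lambda=16(\rho^2+\beta b^2)/\tau^2$. Suppose that, on a sample path, $\|(A_k^s)^\top S^s\|\le\rho$ for all $k$ and all $s<t$, and $\sum_{s<t}Q_s\le\tau^2/16$. Then*

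$$\|S^t\|^2\le4\|S^0\|^2+5n\Lambda.$$

*Proof.* Note that $\Lambda\ge16\beta\ge16b^2\ge16\tau^2$. Set

$$X^s=I+\frac{D^s+\beta I}{\Lambda},\qquad\psi(X)=\operatorname{tr}X-2\log\det X.$$

Since $0\preceq M^{-1}\sum_kA_kA_k^\top\preceq\beta I$,

$$I+\frac{S^s(S^s)^\top}\Lambda\preceq X^s\preceq I+\frac{S^s(S^s)^\top+\beta I}\Lambda.\tag{5}$$

Fix $s<t$ and let $B=I-(X^s)^{-1}$. Then $0\preceq B\preceq I$, and $\nabla\psi(X^s)=2B-I$ has spectral norm at most one. Also $B^2\preceq B\preceq X^s-I$, so (5) gives

$$\|BA_k^s\|^2\le\frac{\rho^2+\beta b^2}\Lambda=\frac{\tau^2}{16}.$$

Local paths move by at most $\tau/4$, so $\|BA_{k,e+1}\|\le\tau/2$. For $N=N_{k,e}$ and $A'=A_{k,e+1}$, inequality (2) now yields

$$\langle\nabla\psi(X^s),NA'^\top+A'N^\top\rangle=4\langle N,BA'\rangle-2\langle N,A'\rangle\le0.\tag{6}$$

On the convex set $\{X\succeq I\}$, the second derivative of $\psi$ in a symmetric direction $Y$ is $2\operatorname{tr}(X^{-1}YX^{-1}Y)\le2\|Y\|^2$. Lemma 2 gives

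$$\|D^{s+1}-D^s\|\le2b\sqrt{Q_s}+3Q_s\le3b\sqrt{Q_s}.$$

By Taylor's theorem, Lemma 2 and (6),

$$\psi(X^{s+1})-\psi(X^s)\le\frac{3Q_s}\Lambda+\frac{9b^2Q_s}{\Lambda^2}\le\frac{4Q_s}\Lambda.$$

For $y\ge1$ we have $y/4\le y-2\log y\le y$. Summing over $s$ and using (5),

$$\|S^t\|^2\le4\Lambda\psi(X^t)\le4n\Lambda+4\|S^0\|^2+4n\beta+\tau^2\le4\|S^0\|^2+5n\Lambda.\qquad∎$$

## 5 Sharpness

### 5.1 The Rate and the Role of Coercivity

**Proposition 2.** *Let $K=M=E=1$.*

*(i) There is an instance of Theorem 1(a) with $T^{-1}\sum_{t<T}\mathbb E\mathcal R_t\ge1/(8\sqrt T)$ for all $\eta$ and $T$.*

*(ii) There is a noiseless instance satisfying all hypotheses of Theorem 1(a) except coercivity, with $\mathcal F_t\ge\log^{-4}(3+\eta t)$.*

*Proof.* (i) Take $f=\frac12(\omega^2+\|W\|^2)$ and $\omega^0=1$, and add a uniform random sign to $g^\omega$. Then $\mathbb E\mathcal R_t\ge y_t:=\mathbb E(\omega^t)^2$, and $y_{t+1}=(1-\eta)^2y_t+\eta^2$.

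If $\eta\ge1$, then $y_t\ge1$. If $1/(4\sqrt T)\le\eta<1$, then $y_t\ge\eta/(2-\eta)\ge1/(8\sqrt T)$. For smaller $\eta$, we have $y_t\ge1-2\eta t\ge1/2$ at all $t<\sqrt T$.

(ii) Take $n=r=\tau=1$, $A^0=1$ and $S^0=3$. Let $f\ge0$ be smooth with bounded derivative, and let $f(w)=1/\log w$ for $w\ge2$. Projection keeps $A^t=1$, and $3\le S^t\le3+\eta t$. The private gradient has magnitude $\log^{-2}S^t$. ∎

### 5.2 The Coefficient One Third

**Proposition 3.** *For every $n\ge2$ and $\nu>0$, there are a linear objective, an oracle and an initial point satisfying (S) such that, for all sufficiently small $\eta$ and all $K,M,E,T$,*

$$\frac1T\sum_{t<T}\mathbb E\mathcal R_t\ge\Big(1-\frac2{qT}\Big)\frac{\nu}{3+2/(2n^2-3)}.$$

*Proof.* Let $F_k$ be $\mu>0$ times the sum of the traces of the $n$ interactions, with zero shared gradient. Initialize every interaction at $-\tau I$. The iterates will stay diagonal, so we identify a private state with its $J=n^2$ diagonal entries. Projection clips these entries to $[-\tau,\tau]$.

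The oracle finds the first index $j$ of a largest entry. It draws an index $i^*$ equal to $j$ with probability $1/2$, and equal to each other index with probability $\pi=1/(2J-2)$. It returns $\mu(e_j-y)$, where

$$y_{i^*}=1,\qquad y_j=-1\ \text{ if }i^*\ne j,\qquad y_i=-\frac{1+\pi}{1-\pi}\ \text{ for }i\notin\{j,i^*\}.$$

We have $\mathbb Ey_j=0$ and $\mathbb Ey_i=-1$ for $i\neq j$, so the oracle is unbiased. Its variance is

$$\mu^2\Big(1+(J-1)\frac{4\pi}{1-\pi}\Big)=\mu^2\Big(3+\frac2{2J-3}\Big).$$

Choose $\mu$ to make this equal to $\nu$, and let $\eta\mu\le2\tau$.

A local step maps the state $-\tau\mathbf 1+\eta\mu e_j$ to $-\tau\mathbf 1+\eta\mu e_{i^*}$. At every such state $\|\mathcal G\|=\mu$. From $-\tau\mathbf 1$, a step enters this family with probability $1/2$ and otherwise stays put. A client is therefore outside the family at round $t$ with probability at most $(1-q/2)^t$. Summing over $t$ proves the claim. ∎

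Thus $1/3$ is the smallest coefficient valid for all $n$. At $n=8$, an order used in the FedPHM experiments, the optimal coefficient for general objectives lies between $0.3315$ and $1/3$.

## 6 Conclusion

Projected local SGD has a worst-case floor of $\nu/3$ on general smooth objectives. On PHM objectives with coercive losses, the same algorithm drives the squared full gradient to zero at rate $T^{-1/2}$.

The constants in Theorem 1 depend on the instance, including $K$, and we claim no linear speedup for that theorem. Weight decay applied directly to the factors breaks (3) and is covered only by Theorem 2(a). Extending the floor-free analysis to that case, and to sample-weighted aggregation, remains open.

## A Proofs

### A.1 A Truncated Problem

Assume (P) and fix $R\ge\|u^0\|$. Choose a smooth, compactly supported $\chi(u)\in[0,1]$ that equals one for $\|u\|\le R+\tau$. Define

$$\tilde F_k=\chi F_k,\qquad \tilde g=\chi g+F_k\nabla\chi,\qquad\tilde\Phi=\frac1K\sum_k\tilde F_k\ge0.$$

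The oracle $\tilde g$ is unbiased for $\nabla\tilde F_k$. By compactness there are $L,G>0$, depending on $R$, such that $\nabla\tilde F_k$ is $L$-Lipschitz and $\mathbb E\|\tilde g\|^2\le G^2$ on the whole feasible set. Under the growth condition of Theorem 1(a), we take $G$ large enough that $\|\tilde g\|\le G$ almost surely.

The *truncated run* uses $\tilde g$, with the same client sets and samples as the true run. In Sections A.1 and A.2, $x^t$, $\ell_k$, $\bar Q_t$ and $Q_t$ refer to the truncated run. Thus

$$\mathbb E_t\bar Q_t\le h^2G^2,\qquad\mathbb E_tQ_t\le Kh^2G^2.$$

Call round $t$ *interior* if $\|u^t\|\le R$ and $Q_t\le\tau^2/16$. While all rounds are interior, the two runs coincide, including the paths of unselected clients.

For feasible $x,x'$, write $z_k=(u,A_k)$ and $z_k'=(u',A_k')$. We will use

$$\frac1K\sum_k\|z_k-z_k'\|^2\le\|x-x'\|_q^2,\qquad\frac1M\sum_{k\in\mathcal K_t}\|z_k-z'_k\|^2\le\|x-x'\|_q^2.\tag{7}$$

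Set $\lambda=\min\{1/(2L),\,\tau/(4G),\,2/G^2\}$ and define the Moreau envelope

$$\varphi(x)=\min_{y\text{ feasible}}\Big\{\tilde\Phi(y)+\frac1{2\lambda}\|y-x\|_q^2\Big\}.$$

By (7), this problem is strongly convex and $\tilde\Phi$ is $G$-Lipschitz in $\|\cdot\|_q$. Let $\hat x$ be the minimizer. Comparison with $y=x$ gives

$$\|x-\hat x\|_q\le2\lambda G\le\frac\tau2,\qquad 0\le\varphi(x)\le\tilde\Phi(x)\le\varphi(x)+\frac{\lambda G^2}2\le\varphi(x)+1.\tag{8}$$

Put $m_t=\|x^t-\hat x^t\|_q/\lambda$.

**Lemma 4.** *If $h\le\lambda$, then*

$$\varphi(x^{t+1})\le\varphi(x^t)-\frac h8m_t^2+\frac{h^2G^2}\lambda+\xi_t,\qquad\mathbb E_t\xi_t=0.$$

*If $\|\tilde g\|\le G$ almost surely, $\xi_t$ can be chosen so that $\mathbb E_te^{s\xi_t}\le e^{s^2h^2G^2m_t^2/2}$ for all $s$.*

*Proof.* Nonexpansiveness gives

$$\|z_{k,e+1}-\hat z_k\|^2\le\|z_{k,e}-\hat z_k\|^2-2\eta\langle\tilde g_{k,e},z_{k,e}-\hat z_k\rangle+\eta^2\|\tilde g_{k,e}\|^2.$$

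Sum over $e$ and use $\|z_{k,e}-z_{k,0}\|\le\eta\sum_{j<e}\|\tilde g_{k,j}\|$ to obtain

$$\|z_{k,E}-\hat z_k\|^2-\|z_{k,0}-\hat z_k\|^2\le-2\eta\sum_e\langle\tilde g_{k,e},z_{k,0}-\hat z_k\rangle+\ell_k^2.$$

By Jensen's inequality in $u$, the average of the left side over $\mathcal K_t$ is at least $\|x^{t+1}-\hat x^t\|_q^2-\|x^t-\hat x^t\|_q^2$. Using $\hat x^t$ as a candidate in $\varphi(x^{t+1})$ gives

$$\varphi(x^{t+1})\le\varphi(x^t)-Y_t+\frac{\bar Q_t}{2\lambda},\qquad Y_t=\frac\eta{\lambda M}\sum_{k\in\mathcal K_t}\sum_e\langle\tilde g_{k,e},z_{k,0}-\hat z_k\rangle.$$

Smoothness and the minimality of $\hat x^t$ imply

$$\frac1K\sum_k\langle\nabla\tilde F_k(z_{k,0}),z_{k,0}-\hat z_k\rangle\ge\tilde\Phi(x^t)-\tilde\Phi(\hat x^t)-\frac{L\lambda^2}2m_t^2\ge\frac\lambda4m_t^2.$$

Also $\|\mathbb E_t\tilde g_{k,e}-\nabla\tilde F_k(z_{k,0})\|\le LhG$. With (7) and $h\le\lambda\le1/(2L)$,

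$$\mathbb E_tY_t\ge\frac h4m_t^2-Lh^2Gm_t\ge\frac h8m_t^2-2L^2h^3G^2\ge\frac h8m_t^2-\frac{h^2G^2}{2\lambda}.$$

The first claim follows with $\xi_t=\mathbb E_tY_t-Y_t+(\bar Q_t-\mathbb E_t\bar Q_t)/(2\lambda)$.

In the bounded case $\bar Q_t\le h^2G^2$, so we may take $\xi_t=\mathbb E_tY_t-Y_t$. By (7), $|Y_t|\le hGm_t$, and Hoeffding's lemma gives the second claim. ∎

**Lemma 5.** *There is $\kappa$, depending only on $K,n,\tau$, such that in every interior round*

$$\mathcal F_t\le\kappa(1+\|u^t\|^2)m_t^2+2L^2Q_t.$$

*Proof.* By (8), $\chi=1$ near $\hat u^t$. Let $p=(x^t-\hat x^t)/\lambda$, so that $\|p\|_q=m_t$. The optimality conditions for $\hat x^t$ are

$$\nabla_u\Phi(\hat x^t)=p_0,\qquad\nabla_AF_k(\hat z_k)=p_k/q-N_k,$$

with $N_k$ normal to $\mathcal C$ at $\hat A_k$.

Write $\mathcal N(x)^2=\|\nabla_u\Phi(x)\|^2+K^{-1}\sum_k\|\nabla_AF_k(z_k)\|^2$. By Lemma 1,

$$\mathcal N(\hat x^t)\le\frac{m_t}{\sqrt q}+\frac1{\sqrt K}\sum_k\|N_k\|\le\sqrt K\Big(1+\frac{\|\hat x^t\|_q}\tau\Big)m_t.$$

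Here $\|\hat x^t\|_q\le\|u^t\|+\tau/2+b\sqrt K$. Smoothness and (7) give

$$\mathcal N(x^t)\le\mathcal N(\hat x^t)+m_t/2,\qquad\sqrt{\mathcal F_t}\le\mathcal N(x^t)+L\sqrt{Q_t}.$$

Combine these bounds and square. ∎

### A.2 Proof of Theorem 1

**Common argument for (a) and (b).** Set $H=\Phi^0+2$ in case (a), and $H=3(\Phi^0+1)/\delta$ in case (b). By coercivity, choose $\rho$ so that, for every $k$,

$$f_k(\omega,W)\le K(H+1)\quad\Longrightarrow\quad\|(\omega,W)\|\le\rho.$$

Take $\Lambda$ from Lemma 3, and truncate at

$$R=\rho+\tau+\sqrt{4\|S^0\|^2+5n\Lambda}.$$

This fixes $L,G,\lambda$ independently of $\eta,E,T$. Choose $c\le\lambda$ with $c^2G^2\le\lambda$, and let $h\le c/\sqrt T$. Then $Th^2G^2/\lambda\le1$, and Lemma 4 gives

$$\sum_{t<T}h\,\mathbb Em_t^2\le8(\Phi^0+1).\tag{9}$$

Consider the event

$$\Omega=\Big\{\max_{t\le T}\varphi(x^t)\le H,\quad\sum_{t<T}Q_t\le\tau^2/16\Big\}.$$

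We show by induction that $\|u^t\|\le R$ on $\Omega$ for all $t\le T$. This holds at $t=0$, because $f_k\le K\Phi^0$ there gives $\|\omega^0\|\le\rho$.

Suppose it holds for all $s<t$. Those rounds are interior, so they are rounds of the true algorithm. By (8), $\Phi(x^s)\le H+1$. Since the losses are nonnegative, $\|(\omega^s,(A_k^s)^\top S^s)\|\le\rho$ for every $k$. Lemma 3 now bounds $\|S^t\|$, and $\|\omega^t\|\le\rho+\tau/4$. Hence $\|u^t\|\le R$.

On $\Omega$ the two runs therefore coincide. Lemma 5, (9) and $h\le\lambda$ give, for the true run,

$$\mathbb E\Big[\mathbf 1_\Omega\,\frac1T\sum_{t<T}\mathcal F_t\Big]\le\frac{C_0}{hT},\qquad C_0=8\kappa(1+R^2)(\Phi^0+1)+\frac{\lambda L^2\tau^2}8.\tag{10}$$

**Part (a).** Put $a'=a\max\{1,b^2\}$. Decrease $c$ so that $cG\le\tau/4$ and $32a'G^2c^2\le1$. The second condition of $\Omega$ then holds almost surely.

With $s=1/(4hG^2)$, Lemma 4 shows that

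$$\exp\Big(s\big[\varphi(x^t)-\varphi(x^0)-th^2G^2/\lambda\big]\Big)$$

is a nonnegative supermartingale starting at one. On $\Omega^c$ the bracket exceeds one for some $t\le T$. Ville's maximal inequality gives

$$\mathbb P(\Omega^c)\le e^{-1/(4hG^2)}.$$

It remains to bound the true run on $\Omega^c$. Since $\|A\|\le b$, the growth condition gives $\|g^u\|\le a'(1+\|u\|)$. Each local step multiplies $1+\|u\|$ by at most $1+a'\eta$, and averaging cannot increase its maximum over clients. Hence

$$1+\|u\|\le(1+\|u^0\|)e^{a'hT}$$

on all true paths. The gradient $\nabla F_k$ grows at most quadratically in $u$. So, for a constant $C_1$,

$$\mathcal F_t\le C_1e^{4a'hT}\le C_1e^{1/(8hG^2)}.$$

The event $\Omega^c$ therefore contributes at most

$$C_1e^{-1/(8hG^2)}\le8C_1G^2h\le\frac{8C_1G^2c^2}{hT}$$

to the expectation. Adding (10) proves (a).

**Part (b).** By Lemma 4, $\varphi(x^t)+(T-t)h^2G^2/\lambda$ is a nonnegative supermartingale with initial value at most $\Phi^0+1$. The first condition of $\Omega$ thus fails with probability at most $\delta/3$.

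By Markov's inequality, the second fails with probability at most $16KG^2c^2/\tau^2$, which is at most $\delta/3$ for small $c$. Markov's inequality applied to (10) now proves (b) with $C=3C_0/\delta$.

**Part (c).** Fix $\delta\in(0,1)$ and $\theta\ge1$. Put $\Theta=(8\Phi^0+1)/\delta$ and truncate at $R=\|u^0\|+1+2\sqrt{\Theta\theta}$. Let $T_0=\lceil\theta/h\rceil$, which is eventually at most $T$. The $O(\cdot)$ and $o(\cdot)$ terms below refer to $h\to0$ with $\delta,\theta$ fixed.

Lemma 4 gives $\sum_{t<T_0}h\mathbb Em_t^2\le8\Phi^0+O(h)$. Also $\sum_{t<T_0}\mathbb EQ_t=O(h)$.

The increment $u^{t+1}-u^t+h\nabla_u\tilde\Phi(x^t)$ is the sum of a conditional mean of norm at most $Lh^2G$ and a martingale difference with second moment at most $h^2G^2$. By Doob's inequality, all its partial sums up to $T_0$ have norm at most one, with probability $1-O(h)$. Optimality of $\hat x^t$ gives $\|\nabla_u\tilde\Phi(x^t)\|\le(1+L\lambda)m_t\le2m_t$.

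By Markov's inequality and Cauchy–Schwarz, with probability at least $1-\delta-o(1)$,

$$\sum_{t<T_0}hm_t^2\le\Theta,\qquad\max_{t<T_0}Q_t\le\sqrt h,\qquad\|u^t\|\le\|u^0\|+1+2\sqrt{\Theta ht}\le R\quad(t<T_0).$$

For small $h$, all these rounds are interior. Lemma 5 then gives

$$\mathcal F_t\le C_2(1+\Theta ht)m_t^2+2L^2\sqrt h,$$

where $C_2$ depends only on $\kappa$ and $\|u^0\|$.

Average this inequality with weights $h/(1+\Theta ht)$, whose sum is at least $\log(1+\Theta\theta)/\Theta$. We obtain

$$\min_{t<T}\mathcal F_t\le\frac{C_2\Theta^2}{\log(1+\Theta\theta)}+2L^2\sqrt h.$$

Let $h\to0$, then $\theta\to\infty$, then $\delta\to0$. ∎

### A.3 Proof of Theorem 2

We return to the true run and the constants of (S). The coefficient $1/3$ comes from the following one-step inequality.

**Lemma 6.** *Let $A\in\mathcal C$, let $v$ be fixed, and let $\mathbb E\xi=0$ with $\mathbb E\|\xi\|^2\le\nu$. Put*

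$$A^+=\Pi_{\mathcal C}(A-\eta(v+\xi)),\qquad A^\circ=\Pi_{\mathcal C}(A-\eta v),\qquad\mathcal G=(A-A^\circ)/\eta.$$

*Then*

$$\frac1\eta\,\mathbb E\langle v,A^+-A\rangle\le-\frac34\|\mathcal G\|^2+\frac\nu4.$$

*Proof.* The variational inequality for $A^\circ$, tested at $A$, gives $\langle v,A^\circ-A\rangle\le-\eta\|\mathcal G\|^2$.

Let $y=(A^+-A^\circ)/\eta$. The variational inequality for $A^+$, tested at $A^\circ$, gives

$$\langle v,y\rangle\le\langle\mathcal G-\xi-y,y\rangle\le\tfrac14\|\mathcal G-\xi\|^2.$$

The right side has expectation at most $(\|\mathcal G\|^2+\nu)/4$. Add the two bounds. ∎

Apply the quadratic upper bound to each $F_k$ between consecutive global states. It bounds $\Phi(x^{t+1})-\Phi(x^t)$ by a shared part plus a private part. Put $\alpha=\frac34-2\varepsilon\ge\frac12$.

In round $t$, an overline denotes $\mathbb E_t$ of the average over all $k$ and $e$. Since $\mathbb E_t\|z_{k,e}-z_{k,0}\|^2\le e^2\eta^2G^2$,

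$$\overline{\|\nabla F_k(z_{k,e})-\nabla F_k(z_{k,0})\|^2}\le d^2.\tag{11}$$

**Shared part.** Let $\gamma=\nabla_u\Phi(x^t)$ and write $u^{t+1}-u^t=-h(\gamma+\xi+\zeta)$. Here $\xi$ is the sum of the client-sampling error and the averaged oracle noise, and $\zeta$ is the averaged gradient drift.

Given $\mathcal K_t$, the $ME$ oracle errors are centered and pairwise orthogonal. The variance formula for sampling without replacement therefore gives $\mathbb E_t\xi=0$ and $\mathbb E_t\|\xi\|^2\le V_t$. By (11), $\mathbb E_t\|\zeta\|^2\le d^2$.

Using $\|\gamma\|d\le\|\gamma\|^2/4+d^2$, the expected shared part is at most

$$-h\|\gamma\|^2+h\|\gamma\|d+\tfrac32L_Sh^2(\|\gamma\|^2+V_t+d^2)\le-\alpha h\|\gamma\|^2+\tfrac32L_Sh^2V_t+\tfrac32hd^2.\tag{12}$$

**Private part.** Put $w_{k,e}=(A_{k,e+1}-A_{k,e})/\eta$, $P=\overline{\|\mathcal G\|^2}$ and $U^2=\overline{\|w\|^2}$. Nonexpansiveness gives $U^2\le2(P+\nu)$.

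Each client is selected with probability $q$. By (11), Jensen's inequality and Young's inequality, the expected private part is at most

$$qh\Big(\overline{\langle v,w\rangle}+dU+\frac{L_Ah}2U^2\Big)\le qh\Big(\overline{\langle v,w\rangle}+2\varepsilon(P+\nu)+\frac{d^2}{2\varepsilon}\Big).\tag{13}$$

**Part (a).** Lemma 6, applied conditionally at each local step, gives $\overline{\langle v,w\rangle}\le-\frac34P+\frac14\nu$. Adding (12) and (13), and using $q\le1$,

$$\alpha qh\,\mathbb E_t\mathcal R_t\le\Phi(x^t)-\mathbb E_t\Phi(x^{t+1})+\tfrac32L_Sh^2V_t+\Big(\frac32+\frac q{2\varepsilon}\Big)hd^2+qh\Big(\frac14+2\varepsilon\Big)\nu.\tag{14}$$

Sum over $t$ and divide by $\alpha qhT$. The claim follows from $1/\alpha\le2$ and

$$\frac{1/4+2\varepsilon}{\alpha}=\frac13+\frac{8\varepsilon}{3\alpha}\le\frac{1+16\varepsilon}3.$$

**Part (b).** Now use $w=-g^A-N/\eta$ and $\|v\|\le G$. With $P'=\overline{\|v\|^2}\ge P$,

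$$\overline{\langle v,w\rangle}\le-P'+\frac G\eta\,\overline{\|N\|}.$$

Thus (14) holds with $\mathcal F_t$ in place of $\mathcal R_t$, and with its last term replaced by $2qh\varepsilon\nu+qGE\,\overline{\|N\|}$.

Taking traces in Lemma 2 and using (2),

$$2\tau E\,\overline{\|N\|}\le\mathbb E_t\operatorname{tr}(D^{t+1}-D^t)+3h^2G^2.$$

The traces telescope, and $\operatorname{tr}(D^T-D^0)\le\|S^T\|^2+b^2/q$. Summing over $t$ and dividing by $\alpha qhT$ proves (b). ∎
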